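# A short proof of the risk bound for the star algorithm for NN ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zinchenko and Lishudi bounded the excess squared risk of an ensemble of sparse ReLU networks built by a multidimensional star algorithm. We give a short, self-contained proof from the parallelogram identity, a symmetrization of one real random variable, and a union bound. The threshold in their high-probability theorem is random, and we show that the printed inequality cannot hold with absolute constants. We prove it verbatim with one constant tied to the confidence level. We also prove it with absolute constants, in a form stronger than the one the original argument supports.

## 1 Introduction

Classes of neural networks are not convex, and empirical risk minimization over a non-convex class can converge at a suboptimal rate [LM09]. Audibert's star algorithm [Aud07] restores the fast rate by adding a second minimization. Zinchenko and Lishudi [ZL22] turned it into an ensembling method, $Star_d$. It first trains $d$ networks, and then fits one more network together with convex weights for all $d+1$. Their main theorem bounds the excess risk by a term of order $ds\log n/n$ plus the optimization errors, where $s$ is the sparsity. The noise needs only a fourth moment.

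Their proof has two demanding parts. The first is a geometric inequality, obtained by a case analysis of a cone tangent to a sphere. The second, imported from [LRS15], compares the tail of the excess risk with the tail of an offset Rademacher process. We replace both by elementary arguments.

Our *main results* are these:

- The geometric inequality follows in three lines from a comparison of the estimator with two midpoints. This covers every $d$ and both optimization errors, and improves the constant from $1/36$ to $1/12$.
- The high-probability bound then needs only the inequalities of Chebyshev and Hoeffding. No Rademacher complexity appears.
- The printed statement of [ZL22, Theorem 3.3] needs a correction, because its proof inserts a random threshold into an inequality for deterministic ones. We give counterexamples and prove the corrected statement under the original hypotheses.
- The expectation bound [ZL22, Theorem 3.1] follows without symmetrization or contraction.

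Section 2 credits the ideas we use, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the complete proofs. Appendix B contains the counterexamples, on which the proofs do not depend.

## 2 Related work

### 2.1 Proof strategies

*Midpoints.* Averaging two distant predictors lowers the squared risk. This fact underlies optimal aggregation [Aud07, LM09, Men17], and Kanade, Rebeschini and Vaškevičius [KRV22] use it to analyse a midpoint estimator. We apply it to the star estimator twice, once to a midpoint involving the estimator itself. We have not seen this derivation elsewhere.

*Symmetrization.* Comparing a sample with an independent copy, which is controlled by Chebyshev's inequality, is classical [VC71, GZ84]. The moment conditions enter [LRS15] in the same way. The bound for self-normalized symmetric sums is due to Hoeffding and Efron [Hoe63, Efr69], and Panchenko [Pan03] combines such ideas to get inequalities involving the sample variance. Lemma A.2 is a scalar instance of this method. Our saving comes from discretizing first and symmetrizing only the linear term.

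*Nets.* Lemma A.3 is the parameter rounding of Schmidt-Hieber [SH20, Lemma 5], applied to the whole ensemble at once.

### 2.2 Star algorithm

Liang, Rakhlin and Sridharan [LRS15] found the geometric inequality, with constant $1/18$. They showed that its quadratic term absorbs the stochastic error under a lower isometry bound. Both [ZL22] and the present paper follow this plan.

Vijaykumar [Vij21] treats other losses and obtains the constant $1/9$ for exact minimizers, using a cone and a path of three segments. Recent applications still quote that result [AF+26]. Exponential tail bounds for the star estimator appear in [Vij21, KRV22], but they concern bounded problems and do not cover the theorem considered here. See [HRW26] for a current overview of aggregation.

## 3 Theoretical results

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\in[0,1]^{p_0}\times\mathbb R$ with $\mathbb EY^2<\infty$. The cube is the domain in [SH20], whose estimates [ZL22] uses. Write $\widehat{\mathbb E}$ for the sample mean, $\|g\|^2=\mathbb Eg^2$ and $\|g\|_n^2=\widehat{\mathbb E}g^2$.

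Fix positive integers $L,s,d$ and widths $\mathbf p=(p_0,\dots,p_{L+1})$ with $p_{L+1}=1$. The class $\mathcal F=\mathcal F(L,\mathbf p,s)$ consists of the networks
$$f(x)=W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x$$
whose parameters lie in $[-1,1]$, at most $s$ of them being non-zero. Here $W_l$ is a $p_{l+1}\times p_l$ matrix and $\sigma_{\mathbf v}(z)=\max(z-\mathbf v,0)$ coordinatewise. Put $V=\prod_{l=0}^{L+1}(p_l+1)$.

The class is compact in the uniform norm, so some $f^*\in\mathcal F$ minimizes $\|f-Y\|$. The noise and the excess risk are
$$\xi=Y-f^*(X),\qquad \mathcal E(f)=\|f-Y\|^2-\|f^*-Y\|^2 .$$

Let $\widehat g_1,\dots,\widehat g_d\in\mathcal F$ minimize $\|f-Y\|_n^2$ over $\mathcal F$ up to an additive error $\Delta_1$. A *$Star_d$ estimator* $\widehat f$ is a measurable minimizer of the same quantity, up to an error $\Delta_2$, over
$$Star_d=\Big\{f_0+\sum_{j=1}^d\lambda_j(\widehat g_j-f_0)\ :\ f_0\in\mathcal F,\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$
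Thus $\widehat f-f^*$ belongs to the deterministic class
$$\mathcal H=\Big\{f_0-f^*+\sum_{j=1}^d\lambda_j(f_j-f_0)\ :\ f_0,\dots,f_d\in\mathcal F,\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$
Throughout,
$$\Lambda=28\,ds\log(VLnd),\qquad \Delta=\tfrac23\Delta_1+\tfrac43\Delta_2 .$$

**Theorem 3.1.** *Let $F'>0$ satisfy $\sup_{f\in\mathcal F}|Y-f(X)|\le F'$ almost surely. Then*
$$\mathbb E\,\mathcal E(\widehat f)\le\frac{F'+108F'^2\Lambda}{n}+\Delta .$$

This implies [ZL22, Theorem 3.1], read with the unit multipliers that occur in its proof. With its unspecified entropy constant set to $28$, the bound there is at least $(4F'+1152F'^2\Lambda)/n+4(\Delta_1+\Delta_2)$.

For unbounded noise we use the hypotheses of [ZL22].

**Definition 3.2 (Lower isometry bound [LRS15]).** The class $\mathcal H$ has this property with parameters $\eta,\delta_{lib}$ if, for all $n\ge n_0(\mathcal H,\delta_{lib},\eta)$,
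$$\mathbb P\big(\|h\|_n^2\ge(1-\eta)\|h\|^2\text{ for all }h\in\mathcal H\big)\ge1-\delta_{lib}.$$

Fix $\delta\in(0,1)$, $c'\in(0,\frac12]$ and $\tilde c=1/800$. With the convention $0/0=0$, define as in [ZL22]
$$A=\sup_{h\in\mathcal H}\frac{\mathbb Eh^4}{\|h\|^4},\qquad B=\mathbb E\xi^4,\qquad K=\|\xi\|_n+2\tilde c,\qquad M=\sup_{h\in\mathcal H}\frac{\|\xi h\|_n^2}{\tilde c\,\|h\|_n^2},$$
$$D=\max\left(\frac Kn+M\,\frac{\Lambda+\log(1/\delta)}n,\ \frac{32\sqrt{AB}}{c'n}\right).$$
We assume $A,B<\infty$. We also exclude the trivial case in which every $h\in\mathcal H$ vanishes almost surely, so $A\ge1$.

**Theorem 3.3.** *Let $\mathcal H$ satisfy the lower isometry bound with parameters $\eta=1/144$ and $\delta_{lib}$, and let $n\ge\max(3A/c',\,n_0)$. For every number $u$ with $\mathbb P(D\le u)\ge c'$,*
$$\mathbb P\big(\mathcal E(\widehat f)>4\max(D,u)+\Delta\big)\le\delta_{lib}+\delta. \tag{1}$$
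*Consequently,*
$$\mathbb P\big(\mathcal E(\widehat f)>4u+\Delta\big)\le\delta_{lib}+\delta+2\,\mathbb P(D>u)\quad\text{for every number }u, \tag{2}$$
$$\mathbb P\big(\mathcal E(\widehat f)>4D+\Delta\big)\le\delta_{lib}+\delta+c'. \tag{3}$$

The main theorem of [ZL22] has the same $\eta$ and requires $n>16(1-c')^2A/c'^2$, which implies $n\ge3A/c'$. It asserts that, for some absolute $c'$ and $\tilde c$,
$$\mathbb P\big(\mathcal E(\widehat f)>4(D+\Delta_1+\Delta_2)\big)\le4(\delta_{lib}+\delta). \tag{4}$$
Its proof substitutes $D$ for the level $u$ in [ZL22, Theorem A.5]. That level must be deterministic, whereas $D$ depends on the sample through $K$ and $M$. In fact **(4) is false for every choice of absolute constants** (Appendix B). What the original argument yields, for deterministic $u$, is
$$\mathbb P\big(\mathcal E(\widehat f)>4(u+\Delta_1+\Delta_2)\big)\le4\big(\delta_{lib}+\delta+\mathbb P(D>u)\big). \tag{5}$$

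Theorem 3.3 covers both ways of correcting (4):

- *Keeping the constants absolute.* Take $c'=\frac12$. Then (2) improves (5). In particular, (4) holds when $K$ and $M$ are read as almost sure upper bounds. By (1), it also holds with the random $K$ and $M$ if $D$ is raised to its median whenever it falls below it.
- *Keeping the random threshold.* By (3), inequality (4) holds verbatim whenever $c'\le3(\delta_{lib}+\delta)$.

## 4 Discussion and limitations

The lower isometry bound and the finiteness of $A$ are strong assumptions for network classes, and we inherit them. We do not determine the best dependence of $c'$ on the confidence level in (4). For $\delta_{lib}=\delta$, a value of order $\delta$ suffices, while Example B.2 shows that $c'=O(1/\log(1/\delta))$ is necessary. The proof also gives two extensions.

*One good run is enough.* Lemma A.1 uses the near-optimality of $\widehat g_1$ only. The other first-stage networks may be arbitrary members of $\mathcal F$. So $\Delta_1$ need only bound the error of the best run.

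*Other classes.* Networks enter only through Lemma A.3. The proofs apply to any class for which $\mathcal H$ has a finite uniform $1/(100n)$-net $\mathcal N\subset\mathcal H$, with $\Lambda=\log(n|\mathcal N|)$.

## Appendix A. Proofs

**Lemma A.1 (Geometric inequality).** *The function $h=\widehat f-f^*$ satisfies*
$$\tfrac{13}{12}\|h\|_n^2-2\widehat{\mathbb E}\,\xi h\le\Delta .$$

*Proof.* Put $R(f)=\|f-Y\|_n^2$ and $\gamma=R(f^*)-R(\widehat f)=2\widehat{\mathbb E}\,\xi h-\|h\|_n^2$. If $f\in Star_d$, then $(f+\widehat g_1)/2\in Star_d$. The parallelogram identity and the near-optimality of $\widehat g_1$ and $\widehat f$ therefore give
$$\|f-\widehat g_1\|_n^2=2R(f)+2R(\widehat g_1)-4R\Big(\frac{f+\widehat g_1}2\Big)\le2R(f)+2R(f^*)-4R(\widehat f)+3\Delta .$$
Apply this to $f=\widehat f$ and to $f=f^*$:
$$\|h\|_n^2\le2\|\widehat f-\widehat g_1\|_n^2+2\|f^*-\widehat g_1\|_n^2\le2(2\gamma+3\Delta)+2(4\gamma+3\Delta)=12(\gamma+\Delta).\qquad\square$$

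The next lemma uses Hoeffding's inequality [Hoe63]: for independent uniform signs $\epsilon_i$, real numbers $a_i$ and $t>0$, we have $\mathbb P\big(\sum\epsilon_ia_i>(2t\sum a_i^2)^{1/2}\big)\le e^{-t}$.

**Lemma A.2 (Scalar symmetrization).** *Let $Z_1,\dots,Z_n$ be i.i.d., $t>0$ and $T=\sqrt{2t/n}\,\|Z\|_n$. For every real $w$,*
$$\mathbb P\big(\widehat{\mathbb E}Z-T>w\big)\cdot\mathbb P\big(\widehat{\mathbb E}Z+T\le w\big)\le e^{-t}.$$

*Proof.* Mark an independent copy of the sample with primes. The product is the probability that $\widehat{\mathbb E}Z-T>w\ge\widehat{\mathbb E}Z'+T'$. On this event, the triangle inequality in $\mathbb R^n$ gives
$$\sum_i(Z_i-Z_i')>n(T+T')\ge\Big(2t\sum_i(Z_i-Z_i')^2\Big)^{1/2}.$$
The differences $Z_i-Z_i'$ are independent and symmetric. Condition on their absolute values and apply Hoeffding's inequality. $\square$

**Lemma A.3 (Net).** *Let $\varepsilon=1/(100n)$. In the uniform norm, $\mathcal H$ has a deterministic $\varepsilon$-net $\mathcal N\subset\mathcal H$ with $n|\mathcal N|\le e^\Lambda$.*

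*Proof.* Put $q=400VLnd$ and $V_k=\prod_{l<k}(p_l+1)$. Since $p_kV_k+1\le V_{k+1}$, induction bounds the outputs of layer $k$ by $V_k$ in absolute value. Suppose every parameter moves by at most $1/q$ within $[-1,1]$. The largest change $e_k$ in these outputs satisfies $e_0=0$ and $e_{k+1}\le p_ke_k+V_{k+1}/q$, so $e_k\le kV_k/q$. Thus a network is bounded by $V$ and moves by at most $(L+1)V/q$.

Given $h\in\mathcal H$, round the parameters of $f_0,\dots,f_d$, and then $\lambda_1,\dots,\lambda_d$, towards zero to multiples of $1/q$. All constraints are preserved, and $h$ moves by at most $\big((L+1)V+2dV\big)/q\le\varepsilon$. Let $\mathcal N$ be the set of rounded functions.

A rounded network is specified by $s$ pairs of a position and a value. There are at most $(L+1)V\cdot(2q+1)\le q^2$ such pairs. Hence $n|\mathcal N|\le nq^{2s(d+1)}(q+1)^d\le q^{7ds}$. Finally, $q\le(VLnd)^4$ because $V\ge8$. $\square$

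**Proof of Theorem 3.1.** Put $b=F'$ and $\ell_h=\frac{13}{12}h^2-2\xi h$. All $h\in\mathcal H$ satisfy $|h-\xi|\le b$ and $|h|\le2b$. Hence $|\ell_h-\ell_g|\le3b|h-g|$ on $\mathcal H$, and in particular $|\ell_g|\le3b|g|\le6b^2$.

Take $\tau=1/(108b^2)$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{-\tau\ell_g}\le1-\tau\,\mathbb E\ell_g+\tfrac{\tau}{12}\|g\|^2=1-\tau\,\mathcal E(f^*+g)\le e^{-\tau\mathcal E(f^*+g)}.$$
So $G(g)=\mathcal E(f^*+g)-\widehat{\mathbb E}\ell_g$ satisfies $\mathbb Ee^{\tau nG(g)}\le1$. Summing over $\mathcal N$ and using Jensen's inequality gives $\mathbb E\max_{\mathcal N}G\le\Lambda/(\tau n)$. The function $G$ is $5b$-Lipschitz in the uniform norm, so Lemma A.1 gives
$$\mathcal E(\widehat f)\le G(\widehat f-f^*)+\Delta\le\max_{\mathcal N}G+5b\varepsilon+\Delta .$$
Take expectations. $\square$

**Proof of Theorem 3.3.** Put $t=\Lambda+\log(1/\delta)$ and $U=\max(D,u)$. Since $\mathbb P(D\le u)>0$, we have $u>0$ and $\sqrt{AB}\le c'nu/32$.

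*Step 1: the net.* Fix $g\in\mathcal N$ with $\|g\|>0$. Let $Z=\xi g(X)$, and let $T$ be as in Lemma A.2. The definitions of $M$ and $D$, and the Cauchy–Schwarz inequality, give respectively
$$T\le\sqrt{2\tilde cD}\,\|g\|_n=\tfrac1{20}\sqrt D\,\|g\|_n,\qquad \mathbb EZ^2\le\sqrt{AB}\,\|g\|^2\le\frac{c'nu}{32}\|g\|^2 .$$
By Chebyshev's inequality,
$$\mathbb P\Big(\widehat{\mathbb E}Z>\mathbb EZ+\tfrac14\sqrt u\,\|g\|\Big)\le\frac{c'}2,\qquad \mathbb P\big(\|g\|_n^2>4\|g\|^2\big)\le\frac A{9n}\le\frac{c'}6 .$$
So with probability at least $c'/3\ge1/n$, we have $D\le u$ and neither of these events occurs. In that case
$$\widehat{\mathbb E}Z+T\le w:=\mathbb EZ+\tfrac7{20}\sqrt u\,\|g\| .$$
Lemma A.2 now gives $\mathbb P(\widehat{\mathbb E}Z>w+T)\le ne^{-t}\le\delta/|\mathcal N|$. By the union bound, with probability at least $1-\delta$,
$$(\widehat{\mathbb E}-\mathbb E)\,\xi g\le\tfrac25\sqrt U\,\max(\|g\|,\|g\|_n)\quad\text{for all }g\in\mathcal N. \tag{6}$$
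Functions with $\|g\|=0$ satisfy (6) almost surely.

*Step 2: the estimator.* With probability at least $1-\delta_{lib}-\delta$, both (6) and the event in Definition 3.2 hold. Assume that they do. Put $h=\widehat f-f^*$ and $r=\max(\|h\|,\|h\|_n)$, so that $\|h\|_n^2\ge\frac{143}{144}r^2$. Since $\mathcal E(\widehat f)=\|h\|^2-2\mathbb E\,\xi h$, Lemma A.1 gives
$$\mathcal E(\widehat f)-\Delta\le2(\widehat{\mathbb E}-\mathbb E)\,\xi h+\|h\|^2-\tfrac{13}{12}\|h\|_n^2\le2(\widehat{\mathbb E}-\mathbb E)\,\xi h-\frac{r^2}{16}.$$
Apply (6) to a point of $\mathcal N$ within $\varepsilon$ of $h$:
$$\mathcal E(\widehat f)-\Delta\le\Big(\tfrac45\sqrt U\,r-\frac{r^2}{16}\Big)+\varepsilon\Big(\tfrac45\sqrt U+2\|\xi\|_n+2\|\xi\|\Big).$$
Maximizing over $r$ bounds the first term by $\frac{64}{25}U\le3U$.

For the second term, $nU\ge K=\|\xi\|_n+\frac1{400}$ and $nU\ge\sqrt{AB}\ge\|\xi\|^2$. In particular $\sqrt{nU}\le20nU$, so each of $\sqrt U$, $\|\xi\|_n$ and $\|\xi\|$ is at most $20nU$. The second term is therefore at most $96\,\varepsilon nU\le U$. This proves (1).

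*The consequences.* Inequality (2) is trivial if $\mathbb P(D>u)>\frac12$, and otherwise follows from (1). For (3), apply (1) to $u=\inf\{y:\mathbb P(D\le y)\ge c'\}$, which satisfies $\mathbb P(D<u)\le c'\le\mathbb P(D\le u)$. $\square$

## Appendix B. Counterexamples

Fix any positive values of $c'$, $\tilde c$, $\eta$ and the constant in $\Lambda$. We show that (4) fails. The first example has bounded noise. In the second, the confidence level stays fixed as $n\to\infty$.

In both, $L=d=1$, $\mathbf p=(1,1,1)$, $s=2$ and $\Delta_1=\Delta_2=0$. Then $\mathcal F$ consists of the functions $x\mapsto a$ and $x\mapsto ax$ with $|a|\le1$, and every $h\in\mathcal H$ is affine.

**Example B.1.** Let $X=1$, and let $Y$ be Bernoulli with mean $\theta$. Then $f^*(1)=\theta$, $A=1$ and $|\xi|\le1$. The lower isometry bound holds surely, with $n_0=1$. Take $\delta=\delta_{lib}=(1-\theta)^n/10$.

With probability $(1-\theta)^n>4(\delta_{lib}+\delta)$, all $Y_i$ vanish. On this event $\widehat f(1)=0$, $\mathcal E(\widehat f)=\theta^2$ and $M=\theta^2/\tilde c$. The value of $4D$ on this event tends, as $n\to\infty$, to
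$$\frac{4\theta^2}{\tilde c}\log\frac1{1-\theta}.$$
For small fixed $\theta$ this is less than $\theta^2$. So (4) fails for all large $n$.

**Example B.2.** Put $C=\max(2\tilde c,160/c')$, fix $t>2C$, and take $\delta=\delta_{lib}=e^{-t}/10$. Let $n\to\infty$ and $\theta=(t/n)^{1/4}$. Let $(X,Y)$ equal $(1,1/\theta)$ with probability $\theta^4$, equal $(\theta,0)$ with probability $\frac12$, and equal $(0,0)$ otherwise.

For affine $h$, put $Q=h(0)^2+h(\theta)^2$. Then $h(1)^2\le2Q/\theta^2$. Hence $\|h\|^2=(\frac12+o(1))Q$ uniformly in $h$, and $\mathbb Eh^4\le\frac92Q^2$. So $A\le18+o(1)$. On any sample, the mean of $h^2$ is at least $Q$ times the smaller of the frequencies of $0$ and $\theta$. By Chebyshev's inequality, the lower isometry bound holds with $n_0$ bounded as $\theta\to0$. The hypotheses therefore hold for large $n$.

Relative to the zero function, a constant lowers the risk by at most $(\mathbb EY)^2=\theta^6$. The best linear function lowers it by $(\mathbb EXY)^2/\mathbb EX^2\sim2\theta^4$, and its slope lies in $(0,2\theta]$. This function is therefore $f^*$, and $B\to1$.

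With probability tending to $e^{-t}>4(\delta_{lib}+\delta)$, the sample contains the inputs $0$ and $\theta$ but not $1$. Then $\widehat f=0$, so $n\,\mathcal E(\widehat f)\to2t$. Also $|\xi_i|\le2\theta^2$ for all $i$, so $M=O(1/n)$ and $K\to2\tilde c$. Hence $\limsup4nD\le4C<2t$, and (4) fails.
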